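# FlowFair: Private Synthetic Data as Faithful as the Best Fair Tree, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private synthetic data can be made justifiably fair by sampling it from a tree in which the admissible attributes separate the protected attributes from the outcomes. Finding the most faithful such tree is NP-hard, so existing mechanisms either search exhaustively or use greedy rules that can be far from optimal. We show that this hardness can be avoided without losing fidelity. FlowFair is a polynomial-time private mechanism whose output is always exactly fair. On every database, its KL divergence from the data is at most that of the optimal fair tree, plus an error that vanishes as the number of rows grows. For $d$ attributes, $\tilde O(\sqrt d)$ rows suffice for any constant error per attribute, which is optimal up to logarithmic factors. The output is not a tree, and we prove that no efficient mechanism that outputs trees has this guarantee unless NP $\subseteq$ BPP. The main tool is a lossless rounding of a flow relaxation into a fair sequential generator.

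## 1 Introduction

A synthetic database generated under differential privacy (DP) can be shared and analyzed at no further privacy cost. Marginal-based generators such as MST [13] select a few marginals, measure them with noise, and sample from a model fitted to the measurements. They also reproduce any dependence of outcomes on protected attributes that those marginals contain.

Pujol, Gilad and Machanavajjhala [18] addressed this with PreFair, which builds on justifiable fairness [19]. PreFair restricts MST to *fair trees*, in which every path from a protected attribute to an outcome contains an admissible attribute. They proved that finding the fair tree of largest mutual information is NP-hard, and gave an exponential search and a greedy heuristic. The later mechanism PrivCI [7] uses a different greedy rule. The difficulty comes from the attributes that have no declared role. Each may stay connected to the protected attributes or to the outcomes, but not to both.

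**Example 1.** Let an attribute $u$ with no role consist of seven random bits. A protected attribute copies three of them, and two outcomes copy two each of the other four. There is also a constant admissible attribute. The best fair tree joins $u$ to both outcomes and keeps four bits of mutual information. Even with exact mutual informations as scores, both greedy rules join $u$ to the protected attribute and keep three. With independent copies of this gadget, they lose $\Omega(d)$ in KL divergence on $d$ attributes, however many rows are available.

*We show that a polynomial-time private mechanism can be exactly fair and as faithful as the optimal fair tree, without finding that tree.* We solve a linear program that may split an attribute between the two sides. We then turn its fractional solution directly into a generator. This requires restoring exact independence without losing likelihood, and solving the program from few private measurements.

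**Our contributions.**

- We give a polynomial-time, $\rho$-zCDP, exactly fair mechanism. On every database $D$, with high probability its output $Q$ satisfies
$$\mathrm{KL}(D\|Q)\le\min_{\text{fair tree models }Q'}\mathrm{KL}(D\|Q')+\gamma d .$$
For bounded domains it needs $\tilde O(\min\{\sqrt d/\gamma^2,\ d/\gamma\}/\sqrt\rho)$ rows (Theorem 1). To our knowledge, no polynomial-time fair and private mechanism was known to have this guarantee, even for small constant $\gamma$.
- We prove a rounding theorem that converts any fractional solution into fair generators with no loss in log-likelihood (Theorem 2).
- We show that the guarantee is NP-hard to meet with trees, and that $\Omega(\sqrt{d/\rho})$ rows are necessary even without fairness (Propositions 1 and 2).
- We extend the guarantee to fair junction trees of any fixed width (Theorem 3). For data drawn from a tree model, we also match the best of *all* fair distributions when the attributes without a role are binary (Theorem 4).

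## 2 Preliminaries

**Data.** There is a set $V$ of $d$ attributes, each with at most $k\ge2$ values. For a row $x$ and $B\subseteq V$, we write $x_B$ for its restriction to $B$. A database $D$ has $n\ge2$ rows, and we identify it with its empirical distribution. Neighboring databases differ by replacing one row. Logarithms are natural. The notation $\tilde O$ hides polylogarithmic factors in all parameters. Running times count real arithmetic operations, including $\exp$, $\ln$ and random draws.

### 2.1 Rényi Differential Privacy

A mechanism is *$\rho$-zCDP* if, for every $\alpha>1$, its output laws on neighboring databases have Rényi divergence of order $\alpha$ at most $\alpha\rho$. This is the guarantee used in [18]. We use the following facts [3, 14].

- The parameter $\rho$ adds under adaptive composition and is preserved by post-processing.
- Adding $N(0,\sigma^2)$ noise to each entry of a vector of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
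- The exponential mechanism with parameter $\varepsilon$ is $\varepsilon^2/2$-zCDP. Given $N$ scores of sensitivity $\Delta$, with probability $1-\beta$ it returns one within $(2\Delta/\varepsilon)\ln(N/\beta)$ of the largest.
- The output laws of a $\rho$-zCDP mechanism on any two databases with $n$ rows have KL divergence at most $n^2\rho$.

### 2.2 Tree Models

The *loss* of a model $Q$ on a distribution $p$ is
$$L_p(Q)=\mathbb E_{x\sim p}[-\ln Q(x)]=H(p)+\mathrm{KL}(p\|Q).$$
Differences in loss are therefore differences in KL divergence. Chow and Liu [5] showed that the least loss on $D$ of a model that factorizes over a spanning tree $T$ is
$$L_D(T)=\sum_v H(X_v)-\sum_{uv\in T}I(X_u;X_v)=\sum_v H(X_v\mid X_{\mathrm{pa}(v)}).\tag{1}$$
Here $X\sim D$, and parents are taken with respect to any root.

### 2.3 Causal Fairness

Let $P,A,O\subseteq V$ be disjoint nonempty sets of protected, admissible and outcome attributes. The remaining attributes form the *unlabeled* set $U$. A graph on $V$ is *fair* if every path from $P$ to $O$ meets $A$. A Bayesian network whose underlying graph is fair is justifiably fair [19], and this is the criterion enforced in [18]. We write
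$$\mathrm{OPT}(D)=\min\{L_D(T):T\text{ is a fair spanning tree}\}.$$
By (1), the minimizers are the fair trees of largest mutual information, which are the trees that PreFair seeks.

## 3 A Framework for Fair Generation Beyond Trees

### 3.1 Model for a Fair Generator

**Definition 1 (Separated distribution).** A *cut* is a set $S$ with $P\subseteq S\subseteq P\cup U$. Its other side is $\bar S=V\setminus(A\cup S)$. A distribution $Q$ is *separated* if, for some cut $S$,
$$Q(x)=Q(x_A)\,Q(x_S\mid x_A)\,Q(x_{\bar S}\mid x_A).$$

A separated distribution is generated by a Bayesian network that draws $A$ first and has no edge between $S$ and $\bar S$. That graph is fair, so the generator is justifiably fair. It also satisfies
$$X_P\perp X_O\mid X_W\qquad\text{for all }A\subseteq W\subseteq A\cup U.\tag{2}$$
Every fair tree model is separated. Its cut is the union of the components of $T-A$ that meet $P$.

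### 3.2 Problem Definition and Intractability

We keep the benchmark and the fairness requirement of PreFair, and drop the requirement that the output be a tree.

**Definition 2 (Faithful model).** A model $Q$ is *$\gamma$-faithful* to $D$ if $L_D(Q)\le\mathrm{OPT}(D)+\gamma d$.

**Theorem 1.** *For $\rho,\gamma,\beta\in(0,1]$ there is a $\rho$-zCDP mechanism, running in time $\mathrm{poly}(n,d,k)$, with the following properties.*

1. *It always outputs a separated distribution $Q$ that can be sampled and evaluated in polynomial time.*
2. *On every database with*
$$n\ge\tilde O\!\left(\frac{k^2}{\sqrt\rho}\,\min\left\{\frac{\sqrt d}{\gamma^2},\ \frac d\gamma\right\}\right)$$
*rows, $Q$ is $\gamma$-faithful with probability at least $1-\beta$.*

In particular, $\tilde O(k^2d^2/(\alpha\sqrt\rho))$ rows bring the total divergence within $\alpha$ of that of the optimal fair tree. We prove Theorem 1 in Section 4. The next two results, proved in Appendix A.1, show that leaving the class of trees is necessary and that $\sqrt d$ cannot be improved.

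**Proposition 1.** *There is a constant $\gamma_0>0$ for which it is NP-hard to find a fair tree $T$ with $L_D(T)\le\mathrm{OPT}(D)+\gamma_0d$. This holds without privacy, with $k=64$, and with $n$ larger than any fixed polynomial in $d$.*

**Proposition 2.** *Suppose a $\rho$-zCDP mechanism outputs a $\frac12$-faithful distribution with probability at least $\frac12$ on every binary database with $n$ rows. Then $n^2\rho\ge d/11-1$, even if the mechanism is inefficient and its output is unfair.*

## 4 Computing a Fair Generator

### 4.1 A Flow Relaxation

**Definition 3 (Network).** A *network* is a directed graph with arc set $E$. Each node $u$ has a *scope* $B_u\subseteq V$ and is red, blue or neutral, subject to the following conditions.

- Neutral nodes have scopes inside $A$. No arc joins a red node and a blue node.
- There is a neutral root $\star$ with empty scope and no entering arc.
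- There are designated *terminals*. Each $a\in A$ has a neutral terminal $a$ with scope $\{a\}$. Each $v\notin A$ has a red terminal $v^{\mathrm r}$ and a blue terminal $v^{\mathrm b}$, both with scope $\{v\}$.

Red is the protected side and blue is the outcome side. We abbreviate $x_{B_u}$ to $x_u$. The *cost* of an arc $e=(u,v)$ is $c_e=H(X_v\mid X_u)$. Theorem 1 uses the *pair network*, which has only the root and the terminals, with all permitted arcs between distinct nodes. It has at most $2d$ terminals and $4d^2$ arcs.

Each terminal $t$ has a set $\Sigma_t$ of *sources*. This is $\{\star\}$ if $t$ is neutral, and the set of all neutral nodes otherwise. A *$t$-flow* is a nonnegative flow from $\Sigma_t$ to $t$ that does not enter $\Sigma_t$ or leave $t$. A *demand* is a nonnegative vector $\lambda$, indexed by terminals, with
$$\lambda_a=1\ \ (a\in A),\qquad\lambda_{v^{\mathrm r}}+\lambda_{v^{\mathrm b}}=1\ \ (v\notin A),$$
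$$\lambda_{v^{\mathrm r}}=1\ \ (v\in P),\qquad\lambda_{v^{\mathrm b}}=1\ \ (v\in O).$$

For $F\subseteq E$ and costs $\hat c\ge0$, let $\mathrm{LP}(F,\hat c)$ be the linear program
$$\min\ \sum_{e\in F}\hat c_ez_e\quad\text{s.t.}\quad\lambda\text{ is a demand, and each }t\text{ has a }t\text{-flow }f^t\le z\text{ on }F\text{ of value }\lambda_t.$$
We use the same notation for its value. Each flow is bounded by $z$ separately, so different terminals can reuse the same capacity.

By cancelling cycles we assume that each $f^t$ is acyclic. A flow path to a red terminal then has only red nodes after its first node. Hence *the flow of a red terminal uses only arcs with red heads*, and likewise for blue.

**Lemma 1.** *The pair network has a set $E^*$ of $d$ arcs, of total cost $\mathrm{OPT}(D)$, whose indicator vector is a feasible $z$.*

*Proof.* Take an optimal fair tree and its cut $S$. Represent the attributes in $S$ by their red terminals and those in $\bar S$ by their blue terminals. Direct the tree away from any vertex, and add an arc from $\star$ to that vertex. The cost is given by (1). Give each terminal $t$ of the tree demand one, and route it along its path from $\star$, starting at the last node in $\Sigma_t$. ∎

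### 4.2 Lossless Rounding

A *kernel* on an arc $e=(u,v)$ is a conditional distribution $K_e(b'\mid b)$ of values $b'$ of $B_v$ given values $b$ of $B_u$.

**Theorem 2.** *Fix any network, a feasible solution $(\lambda,z,f)$, and a kernel $K_e$ on each arc. There are separated distributions $Q_\theta$, for $\theta\in[0,1)$, such that for every row $x$,*
$$\int_0^1-\ln Q_\theta(x)\,d\theta\ \le\sum_{e=(u,v):\,z_e>0}z_e\,\bigl(-\ln K_e(x_v\mid x_u)\bigr).\tag{3}$$
*At most $d$ of them are distinct. Each can be sampled and evaluated in time polynomial in the size of the network and its kernels.*

The kernels need not be consistent with any joint distribution, so they can be built from noisy marginals.

The generator keeps a kernel $\pi_e$ on each arc, reset to $K_e$ at the start of each row. It predicts an attribute by composing these kernels along the flow of its terminal. It then moves each kernel toward its posterior, by the fraction of the arc's capacity that the flow used.

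> **Algorithm 1: Step$(t)$**, for a terminal with $\lambda_t>0$. Write $f=f^t$.
>
> 1. Set $M_t(\xi\mid b)=\mathbf 1[\xi=b]$, and work backward along the flow. For an arc $e=(u,v)$ with $f_e>0$, set
> $$M_e(\xi\mid b)=\sum_{b'}\pi_e(b'\mid b)\,M_v(\xi\mid b').$$
> For a node $u\notin\Sigma_t\cup\{t\}$ that carries flow, let $M_u$ be the average of $M_e$ over the arcs leaving $u$, with weights proportional to $f_e$.
> 2. Form the prediction
> $$q_t(\xi)=\frac1{\lambda_t}\sum_{e=(u,v):\,u\in\Sigma_t}f_e\,M_e(\xi\mid x_u).$$
> 3. When sampling, draw $x_t\sim q_t$. When evaluating a given row, read $x_t$.
> 4. For each arc $e=(u,v)$ with $f_e>0$, and each $b$ with $M_e(x_t\mid b)>0$, update
> $$\pi_e(b'\mid b)\leftarrow\pi_e(b'\mid b)\left(1-\frac{f_e}{z_e}+\frac{f_e}{z_e}\cdot\frac{M_v(x_t\mid b')}{M_e(x_t\mid b)}\right).$$

Since $f_e\le z_e$, the definition of $M_e$ shows that the updated $\pi_e$ is again a kernel.

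**Example 2.** Suppose the flows of two protected attributes $p_1,p_2$ both follow the arc $(\star,u^{\mathrm r})$, of capacity one, and then go directly to their terminals. After $p_1$ is drawn, the kernel on that arc is the posterior of $u$ given $p_1$. Then $p_2$ is drawn using this posterior. The released value of $u$ may still be drawn on the blue side. A hidden copy of $u$ carries the dependence between $p_1$ and $p_2$ without linking them to an outcome.

*Proof of Theorem 2.* Order the terminals of positive demand as follows. The neutral ones come first, then the red ones by nonincreasing demand, and then the blue ones by nonincreasing demand. For a fixed row $x$, run Algorithm 1 on all of them in this order. This defines a prediction $q_t$ for each.

**Construction and fairness.** The prediction for a neutral terminal depends only on the earlier admissible attributes. After the neutral steps, all kernels are functions of $x_A$.

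A red step reads and updates only kernels on arcs with red heads, and its sources have scopes in $A$. So a red prediction depends only on $x_A$ and the attributes of earlier red terminals. A blue step uses only arcs with blue heads, which no red step has changed. So a blue prediction depends only on $x_A$ and the attributes of earlier blue terminals.

For $\theta\in[0,1)$, let $S_\theta=\{v\notin A:\lambda_{v^{\mathrm r}}>\theta\}$. This is a cut, and it takes at most $|U|+1\le d$ values. It is a prefix of the red order. Its other side $\bar S_\theta=\{v\notin A:\lambda_{v^{\mathrm b}}\ge1-\theta\}$ is a prefix of the blue order. Therefore
$$Q_\theta(x)=\prod_{a\in A}q_a(x_a)\prod_{v\in S_\theta}q_{v^{\mathrm r}}(x_v)\prod_{v\in\bar S_\theta}q_{v^{\mathrm b}}(x_v)$$
is a distribution separated by $S_\theta$. It is sampled or evaluated by running the steps of these $d$ terminals. A terminal $t$ appears in the product for a set of $\theta$ of measure $\lambda_t$. Hence
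$$\int_0^1-\ln Q_\theta(x)\,d\theta=\sum_{t:\,\lambda_t>0}\lambda_t\bigl(-\ln q_t(x_t)\bigr).\tag{4}$$

**Likelihood.** Consider the potential
$$\Psi=\sum_{e=(u,v):\,z_e>0}z_e\bigl(-\ln\pi_e(x_v\mid x_u)\bigr).$$
It is always nonnegative, and it starts at the right side of (3), which we may assume is finite. By (4), it suffices to show that Step$(t)$ decreases $\Psi$ by at least $\lambda_t(-\ln q_t(x_t))$.

For the arcs and nodes used in this step, put $\ell_e=-\ln M_e(x_t\mid x_u)$ and $\ell_v=-\ln M_v(x_t\mid x_v)$. We have $\ell_t=0$. All these numbers are finite when $\Psi$ is, because $M_e(x_t\mid x_u)\ge\pi_e(x_v\mid x_u)M_v(x_t\mid x_v)$.

Concavity gives $\ln(1-\eta+\eta r)\ge\eta\ln r$ for $\eta\in[0,1]$ and $r>0$. Taking $\eta=f_e/z_e$ shows that line 4 decreases $\Psi$ by at least $\sum_{e=(u,v)}f_e(\ell_e-\ell_v)$. By flow conservation, this equals
$$\sum_{e\text{ leaving }\Sigma_t}f_e\ell_e\ +\sum_{u\notin\Sigma_t\cup\{t\}}\ \sum_{e\text{ leaving }u}f_e(\ell_e-\ell_u).$$
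Since $-\ln$ is convex and $M_u$ is the $f$-weighted average of the $M_e$, each inner sum on the right is nonnegative. For the same reason, the first sum is at least $\lambda_t(-\ln q_t(x_t))$. ∎

### 4.3 Private Selection and Measurement

**Measurement.** Consider an arc $e=(u,v)$ with $|B_v\setminus B_u|\le1$. Let $p_e(b,\xi)$ be the joint table of $X_{B_u}$ and $X_{B_v\setminus B_u}$. Given a noisy version $\tilde p_e$ and a tolerance $s>0$, define
$$h=\max\{\tilde p_e,0\}+s,\qquad K_e(\xi\mid b)=\frac{h(b,\xi)}{\sum_{\xi'}h(b,\xi')},\qquad\hat c_e=-\sum_{b,\xi}h(b,\xi)\ln K_e(\xi\mid b).\tag{5}$$
The kernel copies any coordinates shared by $B_u$ and $B_v$.

**Lemma 2.** *Suppose the table has at most $\kappa$ cells and $\|\tilde p_e-p_e\|_\infty\le s$. Then*
$$\mathbb E[-\ln K_e(X_v\mid X_u)]\le\hat c_e\le c_e+\zeta,\qquad\text{where }\ \zeta=2/n+2s\kappa\ln(nk).$$

**Selection.** Measuring all pairs splits the privacy budget $\Theta(d^2)$ ways. We instead select a nearly linear number of arcs of the pair network, using the dual of the linear program.

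A *price vector* $y$ has an entry $y_u^t\ge0$ for each node $u$ and terminal $t$, with $y_u^t=0$ when $u\in\Sigma_t$. Define
$$\mathrm{len}_y(u,v)=\sum_t\max\{y_v^t-y_u^t,0\},\qquad\mathrm{val}(y)=\min_{\text{demands }\lambda}\ \sum_t\lambda_ty_t^t.$$
The first function is convex in $y$. The second is concave, and its minimum is found one attribute at a time.

**Lemma 3.** *(a) Every price vector $y$ and feasible $z$ satisfy $\mathrm{val}(y)\le\sum_ez_e\,\mathrm{len}_y(e)$.*

*(b) If $F$ contains all arcs leaving $\star$ and $\hat c\ge0$, some price vector $y$ has $\mathrm{val}(y)=\mathrm{LP}(F,\hat c)$ and $\mathrm{len}_y(e)\le\hat c_e$ for all $e\in F$.*

Lemmas 2 and 3 are proved in Appendix A.2. Set
$$\Lambda=1+\ln k,\qquad m=\lceil400\Lambda^2d\ln(3d)/\gamma^2\rceil,\qquad\eta=\sqrt{d\ln(3d)/m}.$$
Let $Y$ be the set of price vectors with $\sum_ty_u^t\le\Lambda$ for every $u$. After adding a slack coordinate for each non-root node, $Y$ is a product of at most $2d$ scaled simplices, each with at most $3d$ coordinates.

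> **Algorithm 2: FlowFair**
>
> 1. **Select.** If $\gamma\le d^{-1/2}$, set $F=E$. Otherwise let $F$ be the arcs leaving $\star$, and let $y_1$ be uniform in each simplex. Then, for $j=1,\dots,m$:
>    - Choose $e_j\in E$ by the exponential mechanism with score $\mathrm{len}_{y_j}(e)-c_e$ and parameter $\varepsilon=\sqrt{2\rho/(3m)}$. Add $e_j$ to $F$.
>    - Let $G_j$ be a supergradient at $y_j$ of $g_j(y)=\mathrm{val}(y)/d-\mathrm{len}_y(e_j)$. Multiply $y_j$ entrywise by $\exp(\eta G_j)$, and rescale each simplex to total $\Lambda$ to obtain $y_{j+1}$.
> 2. **Measure.** Add Gaussian noise with $\sigma=\sqrt{3|F|/\rho}\,/n$ to the tables of the arcs in $F$. Compute (5) with $s=\sigma\sqrt{2\ln(6\kappa|F|/\beta)}$ and $\kappa=k^2$.
> 3. **Round.** Solve $\mathrm{LP}(F,\hat c)$ and apply Theorem 2. Mix each prediction $q_t$ with the uniform distribution at rate $1/n$, and call the resulting models $\tilde Q_\theta$.
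> 4. **Output** one of the distinct $\tilde Q_\theta$, chosen by the exponential mechanism with score $-L_D(\tilde Q_\theta)$ and parameter $\varepsilon'=\sqrt{2\rho/3}$.

**Correctness.** The following lemma shows that the selected arcs support a cheap fractional solution. They need not contain a good fair tree.

**Lemma 4.** *Suppose every $e_j$ has score within $\tau$ of the largest, and $0\le\hat c_e\le c_e+\zeta$ on $F$ with $\zeta\le1$. Then*
$$\mathrm{LP}(F,\hat c)\le\mathrm{OPT}(D)+d\,(\tau+\zeta+\gamma/4).$$

*Proof.* By Lemmas 1 and 3(a), and the choice of $e_j$,
$$\mathrm{val}(y_j)\le\mathrm{OPT}(D)+\sum_{e\in E^*}\bigl(\mathrm{len}_{y_j}(e)-c_e\bigr)\le\mathrm{OPT}(D)+d\bigl(\mathrm{len}_{y_j}(e_j)-c_{e_j}+\tau\bigr).$$
Thus
$$g_j(y_j)+c_{e_j}\le\mathrm{OPT}(D)/d+\tau.\tag{6}$$
Let $y^*$ be given by Lemma 3(b). It lies in $Y$, because its entries at a node $u$ sum to $\mathrm{len}_{y^*}(\star,u)\le\hat c_{(\star,u)}\le\ln k+1$. Since $e_j\in F$,
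$$g_j(y^*)+c_{e_j}\ge\mathrm{LP}(F,\hat c)/d-\zeta.\tag{7}$$

Exponential weights on $N$ experts, with gain vectors $G_j$, has regret at most $(\ln N)/\eta+(\eta/2)\sum_j\|G_j\|_\infty^2$, by Hoeffding's lemma [4]. The part of our $G_j$ at a node has sup norm at most $1+1/d$ if the node is an endpoint of $e_j$, and at most $1/d$ otherwise. The squares of these norms sum to at most $6$. Adding the regret bounds of all the simplices and using concavity gives
$$\sum_{j=1}^m\bigl(g_j(y^*)-g_j(y_j)\bigr)\le\Lambda\left(\frac{2d\ln(3d)}\eta+3\eta m\right)=5\Lambda\sqrt{md\ln(3d)}\le\frac{\gamma m}4.$$
Subtracting (6) from (7) and averaging over $j$ proves the lemma. ∎

*Proof of Theorem 1.* **Fairness and time.** Mixing a prediction with the uniform distribution does not change which attributes it depends on. So every $\tilde Q_\theta$ is separated, whatever the noise. The loop runs only when $\gamma>d^{-1/2}$, so it has polynomially many rounds. All other steps take polynomial time.

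**Privacy.** Replacing a row changes two cells of a table by $1/n$. Moving $r$ by $1/n\le1/2$ changes $-r\ln r$ by at most $(\ln n)/n$. Each cost is a difference of two entropies, so it has sensitivity at most $\Delta=4(\ln n)/n$. The vector $y_j$ depends only on earlier selections. Step 1 is therefore $m\varepsilon^2/2=\rho/3$-zCDP.

The tables in step 2 have joint $\ell_2$-sensitivity at most $\sqrt{2|F|}/n$, so that step costs $\rho/3$. Step 3 is post-processing. Since $0\le-\ln\tilde Q_\theta\le d\ln(nk)$, the scores in step 4 have sensitivity at most $d\ln(nk)/n$, and that step also costs $\rho/3$.

**Fidelity.** With probability at least $1-\beta$, the following all hold.

- Every selection in step 1 is within $\tau=(2\Delta/\varepsilon)\ln(12md^2/\beta)$ of the best. We set $\tau=0$ if the loop is skipped.
- Every noisy cell is within $s$ of its true value.
- The choice in step 4 is within $d\tau'$ of the best, where $\tau'=2\ln(nk)\ln(3d/\beta)/(n\varepsilon')$.

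Average (3) over $x\sim D$ and use the first inequality of Lemma 2. Some $\theta$ then has $L_D(Q_\theta)\le\mathrm{LP}(F,\hat c)$. Mixing adds at most $2d/n$ to the loss. Provided $\zeta\le1$, Lemma 4 gives
$$L_D(Q)\le\mathrm{OPT}(D)+d\,(\gamma/4+\tau+\zeta+\tau'+2/n).$$
If the loop is skipped, the same bound follows from Lemma 1.

The last four terms in the bracket total $\tilde O(k^2\sqrt d/(\gamma n\sqrt\rho))$ if the loop runs, and $\tilde O(k^2d/(n\sqrt\rho))$ otherwise. For $n$ as in the theorem this is at most $3\gamma/4$, which also ensures $\zeta\le1$. ∎

**Complexity and privacy budget discussion.** FlowFair measures $\tilde O(\min\{d/\gamma^2,d^2\})$ marginals, each on at most two attributes. For constant $\gamma$ and $k$, this is within logarithmic factors of the number that MST measures. In that regime, Proposition 2 shows that fairness and efficiency together cost at most polylogarithmic factors in the number of rows.

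## 5 Related Work

**Fair data generation.** Justifiable fairness and its graphical criterion are due to Salimi et al. [19]. The fair tree problem and its NP-hardness are from [18]. Proposition 1 strengthens that hardness to a linear gap with bounded domains. PrivCI [7] and Golob et al. [8] reject unfair edges during private selection and evaluate fidelity empirically. DECAF [22] removes edges from a given causal graph.

**Private optimization.** Optimal bounds are known for private spanning trees without a fairness constraint [17]. Combining multiplicative weights with the exponential mechanism to solve linear programs goes back to Hsu et al. [10]. Our bound on the number of rounds uses two features of this program: the dual has one simplex per node, and an arc touches only two of them.

**Learning graphical models.** Maximum likelihood at treewidth two or more is NP-hard [21]. Narasimhan and Bilmes [15] learn strongly connected models of bounded treewidth using submodularity of conditional mutual information, a tool that Theorem 4 also uses. Sesh Kumar and Bach [20] study convex relaxations of the structure search. Bhattacharyya et al. [2] give online-learning algorithms for trees and for known chordal skeletons.

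**Sources of the rounding.** For fixed demands, our program is a version of the flow relaxation for Steiner arborescences [23]. The closest precursor of Theorem 2 is the work of Im et al. [11], who show that flows sharing a capacity certify upper bounds on joint entropy. Theorem 2 realizes such a bound by an efficient generator, for arbitrary kernels and for each row, while also choosing a cut. The update in Algorithm 1 is the Soft-Bayes rule [16]. Thresholding a sorted vector is the device behind the Lovász extension [12].

## 6 Extensions of FlowFair

The proofs for this section are in Appendix A.3.

**Higher-order marginals.** A *fair junction tree of width $w$* is a fair chordal graph whose cliques have at most $w+1$ vertices. Let $\mathrm{OPT}_w(D)$ be the least loss of a model that factorizes over such a graph.

**Theorem 3.** *For every fixed $w$, Theorem 1 holds with $\mathrm{OPT}_w$ in place of $\mathrm{OPT}$, provided $n\ge\tilde O\bigl(k^{w+1}d^{(w+1)/2}/(\gamma\sqrt\rho)\bigr)$.*

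**The best of all fair distributions.** Condition (2) still holds if the cut is allowed to depend on $x_A$. The least divergence from $p$ among such distributions is
$$\Phi(p)=\mathbb E_{a\sim p_A}\Bigl[\min_{\text{cuts }S}I_p(X_S;X_{\bar S}\mid X_A=a)\Bigr].$$
This follows from the chain rule, since the closest product distribution is the product of the marginals.

**Theorem 4.** *Let the rows be independent draws from a distribution $p$ that factorizes over an unknown, possibly unfair, tree. For $\alpha,\rho\in(0,1]$, there is a $\rho$-zCDP mechanism that uses $\mathrm{poly}(d,k,1/\alpha,1/\rho)$ rows and time, always outputs an efficiently samplable $Q$ satisfying (2), and has*
$$\mathbb E\,\mathrm{KL}(p\|Q)\le\Phi(p)+\alpha.$$
*If the unlabeled attributes are binary, every distribution $Q$ satisfying (2) has $\mathrm{KL}(p\|Q)\ge\Phi(p)$.*

## 7 Conclusion

The optimal fair tree is hard to find even approximately, but its fidelity can be reached privately, with exact fairness, in polynomial time. For constant error per attribute, the dependence of the number of rows on $d$ is optimal up to logarithmic factors. We do not know whether $\sqrt d/\gamma^2$ can be improved to $\sqrt d/\gamma$. Our results are theoretical and concern the generating distribution. They do not address the fairness of a classifier that is later applied to real data.

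## A Proofs

### A.1 Proofs for Section 3

*Proof of Proposition 1.* Minimum vertex cover in cubic graphs is NP-hard to approximate within some constant greater than one [1]. Let $\Gamma$ be a cubic graph on $\{1,\dots,N\}$. It has $3N/2$ edges, and its minimum cover has size $\nu\ge N/2$.

**Construction.** For each vertex $i$, create an admissible attribute $a_i$, an unlabeled attribute $u_i$ and an outcome $o_i$. For each edge $e$, create a protected attribute $p_e$. Then $d=9N/2\le9\nu$.

Give weight 2 to the pairs $a_ia_{i+1}$ and $a_iu_i$. These $2N-1$ *heavy* pairs form a tree. Give weight 1 to the pairs $u_io_i$, and to $u_ip_e$ for $i\in e$. All other pairs have weight 0.

Assign each pair as many new random bits as its weight, and let each attribute be the tuple of bits on its pairs. An attribute holds at most six bits. Let the rows of $D$ enumerate a sample space of 12-wise independent uniform bits. One of polynomial size is obtained by taking a bit from each value of a random polynomial of degree at most 11 over a binary field of size $O(N)$. The mutual information of each pair is then its weight times $\ln2$. Repeating all rows makes $n$ as large as required.

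**From trees to covers.** Put $J=2(2N-1)+N+3N/2$. Given a fair tree $T$, let $C$ be the set of $i$ such that $u_i$ is connected to $P$ in $T-A$. Let $r$ be the number of edges of $\Gamma$ that $C$ does not cover.

The tree can use $u_ip_e$ only if $i\in C$, and $u_io_i$ only if $i\notin C$. Its positive-weight edges therefore form a forest on at most $2N+(N-|C|)+(3N/2-r)$ vertices. At most $2N-1$ of those edges are heavy, so $\mathrm{weight}(T)\le J-|C|-r$. Adding one endpoint of each uncovered edge to $C$ gives a vertex cover of size at most $J-\mathrm{weight}(T)$.

**From covers to trees.** Given a minimum cover $C$, take all heavy pairs and join each $p_e$ to one $u_i$ with $i\in e\cap C$. Join $o_i$ to $u_i$ if $i\notin C$, and to $a_i$ otherwise. This is a fair tree of weight $J-\nu$.

By (1), a fair tree with loss at most $\mathrm{OPT}(D)+\gamma_0d$ thus yields a cover of size at most $\nu(1+9\gamma_0/\ln2)$. For small $\gamma_0$, finding such a cover is NP-hard. ∎

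*Proof of Proposition 2.* Let $D_x$ consist of $n$ copies of $x\in\{0,1\}^d$. Then $\mathrm{OPT}(D_x)=0$, so $Q$ is $\frac12$-faithful to $D_x$ exactly when $Q(x)\ge e^{-d/2}$. Any $Q$ satisfies this for at most $e^{d/2}$ points. Hence, for some $x$, this event has probability at most $e^{d/2}2^{-d}$ on the input $D_0$. On the input $D_x$ it has probability at least $\frac12$. The last fact of Section 2.1 and data processing give
$$n^2\rho\ge\tfrac12\bigl(\ln2-\tfrac12\bigr)d-\ln2\ge d/11-1.\qquad∎$$

### A.2 Proofs for Section 4

*Proof of Lemma 2.* We have $p_e\le h\le p_e+2s$. The first inequality of the lemma follows because $-\ln K_e\ge0$.

For the second, note that $K_e$ minimizes $-\sum h\ln K$ over all kernels $K$. Compare it with the true conditional distribution mixed with the uniform one at rate $1/n$. That kernel $K$ satisfies $-\sum p_e\ln K\le c_e-\ln(1-1/n)\le c_e+2/n$. It also has $-\ln K\le\ln(nk)$ in each of the at most $\kappa$ cells. ∎

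*Proof of Lemma 3.* (a) Flow conservation gives $\lambda_ty_t^t=\sum_{e=(u,v)}f_e^t(y_v^t-y_u^t)$. Use $0\le f^t\le z$ and sum over $t$.

(b) The program is feasible, since $F$ contains the root arcs. Dualize the constraints $f_e^t\le z_e$. Strong duality gives multipliers $\mu_e^t\ge0$ with $\sum_t\mu_e^t\le\hat c_e$ and
$$\mathrm{LP}(F,\hat c)=\min_\lambda\sum_t\lambda_t\,\mathrm{dist}_t(\Sigma_t,t),$$
where $\mathrm{dist}_t$ is the shortest-path distance in $F$ under the lengths $\mu^t$. Set $y_u^t=\mathrm{dist}_t(\Sigma_t,u)$, which is finite because $\star\in\Sigma_t$. Then $\mathrm{val}(y)=\mathrm{LP}(F,\hat c)$. The triangle inequality gives $\max\{y_v^t-y_u^t,0\}\le\mu_e^t$ for each $e=(u,v)\in F$, so $\mathrm{len}_y(e)\le\hat c_e$. ∎

### A.3 Proofs for Section 6

*Proof of Theorem 3.* We use a larger network. Each $B\subseteq V$ with $|B|\le w+1$ has one neutral node if $B\subseteq A$, and a red and a blue node otherwise. The empty set is the root, and the singletons are the terminals. Include every arc permitted by Definition 3 that adds one attribute to the scope or passes to a proper subset. For fixed $w$ there are $O(d^{w+1})$ arcs. Run steps 2–4 of Algorithm 2 with $F=E$ and $\kappa=k^{w+1}$.

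Only Lemma 1 needs to be replaced. Take an optimal fair chordal graph. Order its vertices so that the earlier neighbors $\mathrm{pa}(v)$ of each $v$ form a clique. Its least loss is $\sum_vH(X_v\mid X_{\mathrm{pa}(v)})$. Delete $A$, color red the components that meet $P$, and color the others blue. No clique contains both colors, so each clique names one node of the network.

Let $C_v=\mathrm{pa}(v)\cup\{v\}$. If $u$ is the last vertex of $\mathrm{pa}(v)$, then $\mathrm{pa}(v)\subseteq C_u$. For each $v$, take the arcs
$$C_u\to\mathrm{pa}(v)\to C_v\to\{v\}.$$
We start at $\star$ if $\mathrm{pa}(v)=\emptyset$, and omit arcs between equal sets. By induction on $v$, every node named here is reachable from $\star$. Only the middle arcs have a cost. As in Lemma 1, we obtain a feasible $z$ with at most $3d$ arcs and cost $\mathrm{OPT}_w(D)$.

Lemma 2 now gives $\mathrm{LP}(E,\hat c)\le\mathrm{OPT}_w(D)+3d\zeta$, where $\zeta=\tilde O(k^{w+1}d^{(w+1)/2}/(n\sqrt\rho))$. The rest of the proof of Theorem 1 is unchanged. ∎

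The lower bound in Theorem 4 needs the following lemma. Geiger and Heckerman [6] proved it for strictly positive binary distributions, and conjectured that positivity is unnecessary. We follow their induction, with an algebraic step that allows zeros.

**Lemma 5.** *Let $X,Y$ be finite random variables and let $(Z_u)_{u\in U}$ be binary. If $X\perp Y\mid Z_W$ for all $W\subseteq U$, then $(X,Z_C)\perp(Y,Z_{U\setminus C})$ for some $C\subseteq U$.*

*Proof.* Consider the polynomial $G=\sum_{x,y,z}\Pr[x,y,z]\,s_xt_y\prod_ur_{u,z_u}$. It is homogeneous of degree one in each of the variable groups $s$, $t$ and $r_u$. Its factors are also homogeneous in each group, so each group occurs in exactly one factor of any factorization. The conclusion is therefore equivalent to $G$ having a factor that involves exactly one of $s$ and $t$.

We use induction on $|U|$. The case $U=\emptyset$ is immediate. Otherwise pick $u$ and write $G=r_{u,0}G_0+r_{u,1}G_1$. The hypothesis is preserved by conditioning on $Z_u$ and by discarding $Z_u$. If $G_0$ or $G_1$ is zero, we are done by induction.

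Otherwise, induction gives $G_0=g_0h_0$, $G_1=g_1h_1$ and $G_0+G_1=gh$. In each product, the first factor involves $s$ and not $t$, and the second involves $t$ and not $s$. View these as bilinear forms in $(s,t)$ over the field $\mathbb R(r)$. All three have rank one. Hence $g_0,g_1$ are proportional over this field, or $h_0,h_1$ are, since otherwise the sum would have rank two.

By symmetry, assume $ag_0=bg_1$ with nonzero $a,b\in\mathbb R[r]$. The irreducible factor of $g_0$ that involves $s$ cannot divide $b$, so it divides $g_1$. It therefore divides $G$, and it does not involve $t$. ∎

*Proof of Theorem 4.* **Lower bound.** Let $Q$ satisfy (2). By Lemma 5, each $Q(\cdot\mid X_A=a)$ is a product across some cut. Hence $\mathrm{KL}(p\|Q)\ge\Phi(p)$.

**Learning a tree.** Measure all one-way and two-way marginals with the Gaussian mechanism and budget $\rho$. This is the only access to the data. By Hoeffding's inequality, with probability $1-1/n$ all cells are within $s=\tilde O(n^{-1/2}+d/(n\sqrt\rho))$ of their values under $p$.

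Compute (5), and find a rooted spanning tree of least cost $\hat c$ with no fairness constraint. Mix its kernels with the uniform distribution at rate $1/n$, and call the resulting model $R$. On the event above, Lemma 2 applied to $p$ gives $\mathrm{KL}(p\|R)\le d(\zeta+2/n)$. By Pinsker's inequality,
$$\delta:=\mathbb E\,\mathrm{TV}(p,R)\le\mathrm{poly}(d,k,1/\rho)\cdot\tilde O(n^{-1/4}).$$
Every marginal and conditional probability of $R$ is at least $e^{-b}$, where $b=d\ln(nk)$.

**Choosing cuts.** For each value $a$ of $X_A$, the function
$$h_a(S)=H_R(X_S\mid a)+H_R(X_{\bar S}\mid a)$$
is submodular on cuts. A draw $x\sim R(\cdot\mid a)$ gives the unbiased estimate $-\ln R(x_S\mid a)-\ln R(x_{\bar S}\mid a)\in[0,2b]$ of $h_a(S)$. Belief propagation computes the draw and the estimate in polynomial time.

The Lovász extension of $h_a$ on $[0,1]^U$ is convex, and the successive differences of $h_a$ along the sorted chain form a subgradient [12]. We thus have unbiased subgradient estimates of norm at most $2b\sqrt d$. As in [9], run $N$ steps of projected stochastic subgradient descent, and threshold the average iterate at a uniform level. The resulting cut $S(a)$ has
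$$\mathbb E\,h_a(S(a))\le\min_Sh_a(S)+2bd/\sqrt N.$$
Take $N=\lceil(4bd/\alpha)^2\rceil$. Draw the randomness of this procedure once and reuse it for every $a$, so that $S(\cdot)$ is a fixed, efficiently computable function. Output
$$Q(x)=R(x_A)\,R(x_{S(x_A)}\mid x_A)\,R(x_{\bar S(x_A)}\mid x_A).$$
This satisfies (2). Given $R$, it has $\mathbb E\,L_R(Q)\le H(R)+\Phi(R)+\alpha/2$.

**Returning to $p$.** Take a distribution attaining $\Phi(p)$, and mix each of its three factors with the uniform distribution at rate $1/n$. The result $Q^*$ has $L_p(Q^*)\le H(p)+\Phi(p)+6/n$. It is still a product across a cut for every $a$, so $H(R)+\Phi(R)\le L_R(Q^*)$.

Both $-\ln Q$ and $-\ln Q^*$ lie in $[0,3b]$. Exchanging $p$ and $R$ therefore changes either loss by at most $3b\,\mathrm{TV}(p,R)$. Combining these bounds gives
$$\mathbb E\,\mathrm{KL}(p\|Q)\le\Phi(p)+\alpha/2+6b\delta+6/n.$$
A polynomial $n$ makes the last two terms total at most $\alpha/2$. ∎
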